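\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Alg}{\texttt{AnonLUCB}}

\begin{document}
\title{The Minimax Regret of Stochastic Anonymous Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the anonymous bandit problem, a learner assigns one of $K$ arms to each of $N$ users for $T$ rounds, and it sees rewards only as sums over groups of at least $C$ users who play the same arm. When every arm is optimal for at least $U\ge C+1$ users, the best known regret is $\widetilde O(NC\sqrt{\alpha KT})$, where $\alpha$ can be as large as $K$. We prove that the minimax regret is $\Theta(\min\{NT,N\sqrt{CKT}\})$ for every $U\ge C$. There is no logarithmic loss, and the algorithm runs in polynomial time. We also show that, for Gaussian rewards and $U>C$, anonymity multiplies the optimal coefficient of $\log T$ by exactly $C$. The threshold $U=C$ is sharp. For $U<C$ and $N\ge 2C$, we show that the minimax regret gains the term $K^{1/3}(CT\min\{N,K(C-U)\})^{2/3}$, up to a logarithmic factor.
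\end{abstract}

\section{Introduction}

In a stochastic bandit problem, a learner repeatedly picks one of $K$ arms and sees a noisy reward for that arm. A personalized service faces one such problem for each of its $N$ users. If every reward is visible, these problems can be solved separately, and the optimal total regret over $T\ge K$ rounds has order $N\sqrt{KT}$ \citep{auer2002,audibert2009}. Often, though, the reward of a single user is sensitive (e.g., a purchase or a response to a treatment), and the learner may see it only as part of a sum.

\citet{esfandiari2022} formalized this setting as the \emph{anonymous bandit} problem, following the notion of $k$-anonymity \citep{sweeney2002}. Each observation is the total reward of a group of at least $C$ users who play the same arm. Exploration must now be coordinated. To learn whether one user likes an arm, the learner has to send many other users there as well, and they may dislike it.

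For this reason, \citet{esfandiari2022} introduced the \emph{user-cluster assumption}: every arm is optimal for at least $U$ users. For $U\ge C+1$ they gave an algorithm with regret
\begin{equation}\label{eq:old}
\widetilde O\big(NC\sqrt{\alpha KT}\big),\qquad \alpha=\lceil K(C+1)/U\rceil .
\end{equation}
They also showed that the regret must grow with $C$, and that without the assumption it grows like $T^{2/3}$. Their bounds leave polynomial gaps, and to our knowledge they are still the best available. This paper closes those gaps.

\subsection{Problem statement}

There are $N$ users, $K\ge2$ arms, an anonymity level $C\ge 2$, and a known horizon $T$. A \emph{pair} $e=(i,a)$ consists of a user and an arm, and it has an unknown mean $\mu_e\in[0,1]$. We call $W$ \emph{$v$-subgaussian} if $\E e^{\lambda W}\le e^{\lambda^2v/2}$ for all real $\lambda$. Playing $e$ yields $\mu_e$ plus $1$-subgaussian noise, independently across users and rounds. An instance is \emph{Gaussian} if the noise is standard normal.

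In round $t$, the learner chooses an assignment $z_t:[N]\to[K]$ and a collection of disjoint groups. Each group consists of at least $C$ users who are assigned the same arm. The learner then observes the total reward of each group. A user need not belong to any group.

We identify an assignment with its set of $N$ pairs, and we write $f(S)=\sum_{e\in S}f_e$ for a set $S$ of pairs. The gaps and the regret are
\[
\Delta_{ia}=\max_b\mu_{ib}-\mu_{ia},\qquad \Reg_T=\E\sum_{t=1}^T\Delta(z_t).
\]

\begin{definition}
Let $\cF_U$ be the set of assignments that give every arm at least $U$ users. An instance is \emph{$U$-clustered} if some $x^*\in\cF_U$ has $\Delta(x^*)=0$.
\end{definition}

When each user has a unique optimal arm, this is the user-cluster assumption. The case $U=0$ imposes no restriction. For $N\ge KU$, let $\Reg^*_T(U)$ be the minimax regret over $U$-clustered instances. We assume throughout that $N\ge2C$, which is automatic when $U\ge C$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, and $L=\ln(2NKT^2)$.

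\subsection{Overview of our approach and contributions}

Suppose that only about $C$ users can play an arm cheaply. Every cheap group on that arm then contains nearly all of them, so their individual means are expensive to estimate. Our algorithm avoids estimating most of these means. It keeps two assignments that both satisfy the size constraint, and it studies only the users on whom they disagree. The disagreement supplies the room needed for this. If both assignments give an arm at least $C$ users, and they differ there in $k$ users, then their union gives it at least $C+k/2$ users.

Our results are the following.
\begin{itemize}
\item {\bf Minimax regret.} For every $U\ge C$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\[
\Reg_T^*(U)\asymp\min\{NT,\;N\sqrt{CKT}\}.
\]
This improves \eqref{eq:old} by a factor of $\sqrt{\alpha C}$, which can be as large as $\sqrt{KC}$. It also removes all logarithms and covers $U=C$.

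\item {\bf An efficient and robust algorithm.} The algorithm \Alg{} of Section~\ref{sec:algorithm} solves two minimum-cost flow problems per step. If the cluster assumption fails, its guarantee still holds relative to the best assignment in $\cF_C$.

\item {\bf The price of anonymity on each instance.} In Section~\ref{sec:comparison}, we prove a finite-time bound of order $CL\sum_e1/\Delta_e$, where the sum is over suboptimal pairs. For Gaussian rewards and $U>C$, the optimal coefficient of $\ln T$ is exactly $C$ times its value under individual feedback.

\item {\bf A sharp transition at $U=C$.} For $0\le U<C$, let $M=\min\{N,K(C-U)\}$. In Section~\ref{sec:small}, we show that $\Reg_T^*(U)$ is within a factor $O(\sqrt L)$ of
\[
\min\big\{NT,\;N\sqrt{CKT}+K^{1/3}(CMT)^{2/3}\big\}.
\]
A shortfall of one user per cluster therefore changes the exponent of $T$. The coefficient of $T^{2/3}$ stops growing with $N$ once $N\ge K(C-U)$.
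\end{itemize}

\subsection{Other related work}

Recovering coordinates from randomly signed sums is classical \citep{spall1992}, and \citet{rejwan2020} use Hadamard designs for bandits with sum feedback. Our two assignments are chosen by the leader--challenger rule from pure exploration \citep{kalyanakrishnan2012,chen2014}. In those papers any coordinate can be sampled directly and exploration incurs no regret. Repeatedly solving a grouping problem with minimum size constraints, using the current estimates, is a technique of \citet{javanmard2024} for regression from aggregate responses.

Our confidence radii follow MOSS \citep{audibert2009} in being tuned to the scale $T/K$. They also grow with the time that a pair spends as leader or challenger, a device related to the leader counts of \citet{combes2014}. The gap-dependent analysis uses the reverse amortization of \citet{wang2017} and the explore-then-verify scheme of \citet{lattimore2017}.

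The lower bounds adapt the arguments of \citet{lai1985} and \citet{auer2002}. The factor $\sqrt C$ in Theorem~\ref{thm:lower} comes from the variance of a sum, so the main new content at $U\ge C$ is the matching upper bound. The split between $\sqrt T$ and $T^{2/3}$ is familiar from partial monitoring \citep{bartok2014}. The anonymous feedback of \citet{pikeburke2018} aggregates rewards over time and is a different model.

\section{Warm-up: Large clusters}\label{sec:warmup}

We first treat $U\ge2C$, where an elimination algorithm is optimal up to a logarithm. The tools of this section are reused later. Proofs appear in Appendix~\ref{app:warmup}.

\subsection{Estimating individual means}

A \emph{probe} on arm $a$ takes two disjoint sets of users, the \emph{anchors} $P$ and the \emph{targets} $R$, with
\begin{equation}\label{eq:legal}
|P|\ge\max\{C,|R|\}.
\end{equation}
Let $g=\lfloor|P|/C\rfloor$, so that $g\ge1$ and $|R|\le2Cg$. Choose disjoint sets $P_1,\dots,P_g\subseteq P$ of size $C$, and split $R$ into sets $R_1,\dots,R_g$ of size at most $2C$. Draw an independent uniform sign $\sigma_i$ for each target.

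The probe lasts two rounds. In the first, each group $P_j\cup\{i\in R_j:\sigma_i=1\}$ plays $a$ and reports a sum $Y_j^+$. In the second, each group $P_j\cup\{i\in R_j:\sigma_i=-1\}$ plays $a$ and reports $Y_j^-$. For each $i\in R_j$, the pair $(i,a)$ receives the \emph{sample}
\[
Z_i=\sigma_i(Y_j^+-Y_j^-).
\]

\begin{lemma}\label{lem:probe}
Let $v=6C$. Given everything that precedes the drawing of the signs, $Z_i-\mu_{ia}$ is $v$-subgaussian.
\end{lemma}

At any time, let $n_e$ be the number of samples of $e$ and $\hat\mu_e$ their average. Given a radius $b_e$, let $l_e$ and $u_e$ be the projections of $\hat\mu_e-b_e$ and $\hat\mu_e+b_e$ onto $[0,1]$. If $n_e=0$, set $[l_e,u_e]=[0,1]$. The \emph{width} of $e$ is $w_e=u_e-l_e$. The \emph{standard radius} is $b_e=\sqrt{2vL/n_e}$.

\begin{lemma}\label{lem:conc}
Let the probes be chosen adaptively. For every pair $e$, every $n\ge1$ and every $r>0$,
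\[
\Prob\big(\text{at some time, }1\le n_e\le n\text{ and }n_e|\hat\mu_e-\mu_e|\ge r\big)\le2e^{-r^2/(2vn)}.
\]
With the standard radius, the event $\cE$ that $\mu_e\in[l_e,u_e]$ for all pairs at all times has probability at least $1-1/T$.
\end{lemma}

\subsection{Reducing to elimination}

A set $S$ of at least $2C\ge4$ users can be split into three parts of size at most $|S|/2$. Probing each part, with the rest of $S$ as anchors, gives one sample for every user of $S$ in six rounds. We call this a \emph{sweep}.

We combine sweeps with phased elimination \citep{evendar2006}. All pairs start alive. Phase $j=1,2,\dots$ handles the arms one after another. For arm $a$, let $S_a$ be the set of users $i$ for whom $(i,a)$ is alive. If $|S_a|<2C$, enlarge it to size $2C$ with arbitrary \emph{padding} users. Then run $\lceil2vL4^j\rceil$ sweeps of $S_a$ on arm $a$. A user who is in no group in a round plays any of its alive arms. At the end of the phase, kill each pair $(i,a)$ such that $u_{ia}<l_{ib}$ for some alive $(i,b)$, using the standard radius.

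\begin{proposition}\label{prop:elim}
Run phases $1,\dots,J$, stopping early if the horizon is reached. On the event $\cE$:
\begin{enumerate}
\item[(i)] No optimal pair is killed, and after phase $j$ every alive pair has width at most $2^{1-j}$.
\item[(ii)] The regret of padding users is $O(KC^2L4^J)$, and all other regret is $O(N\sqrt{CKTL})$.
\end{enumerate}
\end{proposition}

On a $2C$-clustered instance, (i) shows that no padding occurs on $\cE$. Taking $J=\infty$ then gives $\Reg_T\lesssim N\sqrt{CKTL}$. This approach breaks down as $U$ approaches $C$. In the extreme case, an arm is alive for exactly $C$ users, and only the sum of their means can be learned without padding.

\section{Algorithm}\label{sec:algorithm}

Algorithm~\ref{alg:main} works in steps of four rounds. It computes a pessimistic \emph{leader} $x$ and the \emph{challenger} $y$ that could beat it by the most. The pairs in the symmetric difference $x\sd y$ are \emph{disputed}. A user with $x(i)\ne y(i)$ has two disputed pairs, and each of its two arms is the \emph{rival} of the other for that user. Randomly marked arms borrow disputed users from unmarked rivals, which gives them enough users for a probe.

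In this section $U=C$ and $\cF=\cF_C$. The general form is needed in Section~\ref{sec:small}. Proofs appear in Appendix~\ref{app:algorithm}.

\begin{algorithm}[ht]
\caption{\Alg}\label{alg:main}
\textbf{Input:} an integer $U\le C$, a nonempty family $\cF\subseteq\cF_U$, and a rule for the radii
\begin{algorithmic}[1]
\WHILE{at least four rounds remain}
\STATE Let $x$ maximize $l(z)$ over $z\in\cF$
\STATE Let $y$ maximize $l(z\cap x)+u(z\setminus x)$ over $z\in\cF$
\STATE Let $k_a$ be the number of disputed pairs on arm $a$, and call $a$ \emph{heavy} if $k_a\ge\max\{1,8(C-U)\}$
\STATE Mark each arm independently with probability $1/8$
\STATE Let $F_a=\{i:x(i)=y(i)=a\}$ and $V_a=\{i:(i,a)\text{ is disputed and its rival is unmarked}\}$
\FOR{each marked heavy arm $a$ with $|V_a|>3k_a/4$}
\STATE Draw a uniform subset $R_a\subseteq V_a$ of size $\lceil k_a/8\rceil$
\STATE Schedule a probe on $a$ with targets $R_a$ and anchors $F_a\cup(V_a\setminus R_a)$
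\ENDFOR
\STATE Rounds 1 and 2: run the probes in parallel; a user $i$ who is in no group plays $x(i)$
\STATE Rounds 3 and 4: repeat these two assignments with $x(i)$ and $y(i)$ exchanged for every user $i$, and form no groups
\ENDWHILE
\STATE Play arbitrarily in any remaining rounds
\end{algorithmic}
\end{algorithm}

Both maximizations have linear objectives. Over $\cF_U$, possibly with some pairs forbidden, they are minimum-cost flow problems with lower bounds on the arms. Each step therefore takes $\mathrm{poly}(N,K)$ arithmetic operations. Rounds 3 and 4 make the total mean reward of the step exactly $2\mu(x)+2\mu(y)$.

The first lemma says that the size constraint hardly slows the sampling of disputed pairs. Note that for $U=C$, every disputed pair lies on a heavy arm.

\begin{lemma}[Disputed pairs are sampled]\label{lem:sample}
The probes of a step use disjoint sets of users and satisfy \eqref{eq:legal}. Given the history before the step, each disputed pair on a heavy arm receives a sample with probability at least $1/150$.
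\end{lemma}

The second lemma says that, as long as the intervals are valid, only the widths of disputed pairs matter. Let $d_e$ be the distance from $\mu_e$ to $[l_e,u_e]$.

\begin{lemma}[Disputed pairs control the regret]\label{lem:step}
For every $x^*\in\cF$ and $z\in\{x,y\}$,
\[
\mu(x^*)-\mu(z)\le w(x\sd y)+2\,d(x\cup y)+d(x^*).
\]
\end{lemma}

With the standard radius, these lemmas give regret $O(N\sqrt{CKTL})$. Removing the logarithm takes more care, because an overestimated pair can stay in the leader without ever being disputed. We therefore let its interval grow while it is in use. Let $m_e$ be the number of earlier steps in which $e\in x\cup y$, and set
\begin{equation}\label{eq:radius}
b_e=\sqrt{\frac{v}{n_e}}\left(\frac{T/K+m_e}{n_e}\right)^{1/4}.
\end{equation}

\begin{theorem}\label{thm:upper}
Let $N\ge KC$. Run \Alg{} with $U=C$, $\cF=\cF_C$ and the radii \eqref{eq:radius}. For every instance and every $x^*\in\cF_C$,
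\[
\E\sum_{t=1}^T\big(\mu(x^*)-\mu(z_t)\big)\lesssim N\sqrt{CKT}.
\]
In particular, $\Reg_T\lesssim N\sqrt{CKT}$ on every $C$-clustered instance.
\end{theorem}

\section{Comparison with individual feedback}\label{sec:comparison}

We now measure what anonymity costs relative to observing every reward. Proofs appear in Appendix~\ref{app:comparison}. In the worst case the cost is a factor of $\sqrt C$, however large the clusters are.

\begin{theorem}\label{thm:lower}
For every $U\ge0$ and $N\ge KU$, we have $\Reg_T^*(U)\gtrsim\min\{NT,N\sqrt{CKT}\}$. This holds already for Gaussian rewards, and also for Bernoulli rewards.
\end{theorem}

Next, suppose that each user has a unique optimal arm, and define
\[
H=\sum_{e:\,\Delta_e>0}\frac1{\Delta_e}.
\]
With individual Gaussian feedback, the optimal regret is asymptotic to $2H\ln T$ \citep{lai1985}.

\begin{theorem}\label{thm:gap}
Run \Alg{} with $U=C$, $\cF=\cF_C$ and the standard radius. On every $C$-clustered instance with unique optimal arms, $\Reg_T\lesssim CHL$.
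\end{theorem}

The factor $C$ is exact. A policy, which may depend on $T$, is \emph{consistent} if its regret is $o(T^p)$ for all $p>0$ on every $C$-clustered Gaussian instance with unique optimal arms.

\begin{theorem}\label{thm:asymptotic}
Consider a $(C+1)$-clustered Gaussian instance with unique optimal arms and all means below $1$. Every consistent policy has
\[
\liminf_{T\to\infty}\frac{\Reg_T}{\ln T}\ge2CH.
\]
Moreover, one consistent policy has $\Reg_T/\ln T\to2CH$ on all such instances.
\end{theorem}

\section{Extension to small clusters}\label{sec:small}

Now let $U<C$ be known to the learner, and recall that $M=\min\{N,K(C-U)\}$. By Lemma~\ref{lem:sample}, \Alg{} can still resolve the disputes on an arm once there are at least $8(C-U)$ of them. At most $8M$ disputed pairs lie on the other arms. We make their widths small in advance by paying for padding.

Concretely, set
\[
\varepsilon=\left(\frac{KC^2L}{MT}\right)^{1/3},\qquad J=\max\{0,\lceil\log_2(1/\varepsilon)\rceil\}.
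\]
Run $J$ phases of the elimination algorithm. Then run \Alg{} with the standard radius, keeping all samples, on the family of assignments in $\cF_U$ that use only alive pairs. If this family is empty, play arbitrarily.

\begin{theorem}\label{thm:small}
Let $0\le U<C$ and $N\ge\max\{2C,KU\}$. On every $U$-clustered instance, this algorithm has
\[
\Reg_T\lesssim N\sqrt{CKTL}+(KL)^{1/3}(CMT)^{2/3}.
\]
Conversely, already for Gaussian rewards,
\[
\Reg_T^*(U)\gtrsim\min\big\{NT,\;N\sqrt{CKT}+K^{1/3}(CMT)^{2/3}\big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:small}.

\begin{remark}
The hard instance for $U=C-1$ shows why the transition occurs. Exactly $C$ users find a certain arm nearly optimal, and one of them slightly prefers another arm. Their total reward says nothing about which user this is. Any informative group on that arm must include an outsider, who pays a constant gap. When $U=C$, the learner knows that there is no such exceptional user to find.
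\end{remark}

\section*{Conclusion}

When the clusters are at least as large as the anonymity level, aggregation costs a factor of order $\sqrt C$ in minimax regret and a factor of $C$ in logarithmic regret. Smaller clusters add a $T^{2/3}$ term governed by the shortfall $C-U$. Two points remain open, both for $U<C$. We have not determined the logarithmic factors in Theorem~\ref{thm:small}, and we have not treated populations with $N<2C$.

\appendix

\section{Missing analysis from Section~\ref{sec:warmup}}\label{app:warmup}

\subsection{Proof of Lemma~\ref{lem:probe}}

Let $i\in R_j$. The means of the anchors cancel in $Y_j^+-Y_j^-$, so
\[
Z_i-\mu_{ia}=\sum_{i'\in R_j\setminus\{i\}}\sigma_i\sigma_{i'}\mu_{i'a}+W.
\]
Given the signs, $W$ is a signed sum of $2C+|R_j|\le4C$ independent noise terms, so it is $4C$-subgaussian. The products $\sigma_i\sigma_{i'}$ for $i'\ne i$ are independent uniform signs, so the first sum is $2C$-subgaussian. Taking the expectation of $e^{\lambda(Z_i-\mu_{ia})}$ first over the noise and then over the signs proves the claim. \qed

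\subsection{Proof of Lemma~\ref{lem:conc}}

Let $X_e$ be the running sum of $Z-\mu_e$ over the samples $Z$ of $e$. Whether a probe samples $e$ is decided before its signs are drawn. By Lemma~\ref{lem:probe}, $\exp(\lambda X_e-\lambda^2vn_e/2)$ is therefore a nonnegative supermartingale that starts at $1$. Take $\lambda=r/(vn)$. If $X_e\ge r$ and $n_e\le n$, the supermartingale is at least $e^{r^2/(2vn)}$. By Ville's maximal inequality, this happens with probability at most $e^{-r^2/(2vn)}$. The lower tail is symmetric.

For the last claim, take $r=\sqrt{2vLn}$ and sum over all pairs and all $n\le T$. The total is at most $2NKTe^{-L}=1/T$. \qed

\subsection{Proof of Proposition~\ref{prop:elim}}

Work on $\cE$. An optimal pair $(i,b)$ has $u_{ib}\ge\mu_{ib}\ge\mu_{ia}\ge l_{ia}$ for every $a$, so it is never killed. After phase $j$, each alive pair has at least $2vL4^j$ samples and hence radius at most $2^{-j}$. This proves (i).

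If $(i,a)$ survives phase $j$ and $(i,b)$ is optimal, then $u_{ia}\ge l_{ib}$. Hence
\[
\Delta_{ia}\le u_{ib}-l_{ia}\le w_{ib}+w_{ia}\le4\cdot2^{-j}.
\]
So every pair that is alive during phase $j$ has gap at most $8\cdot2^{-j}$. This also holds for $j=1$.

Phase $j$ lasts $T_j\le18KvL4^j$ rounds. Each round has at most $2C$ padding users, so their regret is at most $2C\sum_{j\le J}T_j\lesssim KC^2L4^J$. For any $\gamma>0$, the other regret is at most
\[
8N\sum_j2^{-j}T_j\le8N\Big(\gamma T+\sum_{j:\,2^{-j}>\gamma}18KvL2^j\Big)\le8N\Big(\gamma T+\frac{36KvL}{\gamma}\Big).
\]
Taking $\gamma=\sqrt{KvL/T}$ proves (ii). \qed

\section{Missing analysis from Section~\ref{sec:algorithm}}\label{app:algorithm}

\subsection{Proof of Lemma~\ref{lem:sample}}

The sets $F_a$ are disjoint and contain no user with a disputed pair. A user lies in $V_a$ for at most one marked arm $a$, since the rival must be unmarked. So the probes use disjoint sets of users.

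Consider a probed arm $a$ and write $k=k_a$. The numbers of users that $x$ and $y$ place on $a$ sum to $2|F_a|+k$. Both numbers are at least $U$, so $|F_a|\ge U-k/2$. Since $a$ is heavy,
\[
|F_a|+|V_a|-C>\frac k4-(C-U)\ge\frac k8 .
\]
The left side is an integer, so it is at least $\lceil k/8\rceil=|R_a|$. Hence there are at least $C$ anchors. If $|R_a|=1$, this gives \eqref{eq:legal}. Otherwise $k\ge9$ and $|V_a|>3k/4\ge2\lceil k/8\rceil$, so there are also at least $|R_a|$ anchors.

Now fix a disputed pair $(i,a)$ on a heavy arm. With probability $7/64$, arm $a$ is marked and its rival for $i$ is not. Condition on this. Each of the $k$ disputed users of $a$ is missing from $V_a$ with probability at most $1/8$. By Markov's inequality, fewer than $k/4$ are missing with probability at least $1/2$. In that case $a$ is probed, and $i\in R_a$ with probability at least $1/8$. The product of the three probabilities is $7/1024>1/150$. \qed

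\medskip
We use the lemma in the following form. If the numbers $f_e\ge0$ are determined at the start of each step, then
\begin{equation}\label{eq:count}
\E\sum_{\text{steps}}\ \sum_{\substack{e\in x\sd y\\ \text{on a heavy arm}}}f_e\;\le\;150\,\E\sum_{\text{steps}}\ \sum_{e\text{ sampled}}f_e .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:step}}

Let $\Phi(z)=u(z\setminus x)-l(x\setminus z)$. This is the challenger's objective minus the constant $l(x)$, so $\Phi(x^*)\le\Phi(y)$. Since $l_e-d_e\le\mu_e\le u_e+d_e$,
\begin{equation}\label{eq:leader}
\mu(x^*)-\mu(x)=\mu(x^*\setminus x)-\mu(x\setminus x^*)\le\Phi(y)+d(x^*)+d(x).
\end{equation}
The leader maximizes $l$, so $l(x\setminus y)\ge l(y\setminus x)$. Hence $\Phi(y)\le w(y\setminus x)$, which proves the claim for $z=x$.

For $z=y$, add $\mu(x\setminus y)-\mu(y\setminus x)$ to both sides of \eqref{eq:leader}. This gives
\[
\mu(x^*)-\mu(y)\le\sum_{e\in y\setminus x}(u_e-\mu_e)+\sum_{e\in x\setminus y}(\mu_e-l_e)+d(x^*)+d(x).
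\]
Each summand is at most $w_e+d_e$, and the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

If $T<K$, the trivial bound $NT$ suffices. So assume $h:=T/K\ge1$. The rounds after the last step cost at most $3N$. By Lemma~\ref{lem:step}, a step costs at most
\begin{equation}\label{eq:three}
4\,w(x\sd y)+8\,d(x\cup y)+4\,d(x^*).
\end{equation}
Let $\bar m_e$ be the final value of $m_e$. Only disputed pairs are sampled, so $n_e\le m_e\le\bar m_e$. There are at most $T/4$ steps and $|x\cup y|\le2N$, so
\begin{equation}\label{eq:budget}
\sum_e(h+\bar m_e)\le2NT .
\end{equation}

\paragraph{Widths.}
Over the steps in which $e$ is sampled, $n_e$ takes the values $0,1,2,\dots$ once each. Its widths in those steps sum to at most
\[
1+2\sqrt v\,(h+\bar m_e)^{1/4}\sum_{n=1}^{\bar m_e}n^{-3/4}\le1+8\sqrt{v(h+\bar m_e)} .
\]
By \eqref{eq:count}, \eqref{eq:budget} and the Cauchy--Schwarz inequality,
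\[
\E\sum_{\text{steps}}w(x\sd y)\le150\big(NK+8N\sqrt{2vKT}\big)\lesssim N\sqrt{CKT}.
\]

\paragraph{A uniform bound on the errors.}
When $n_e\ge1$, let $\zeta_e=|\hat\mu_e-\mu_e|\sqrt{n_e/v}$. Define
\[
\xi_e=\sup\ (1+\zeta_e^4)\,\min\{n_e/h,\;h/n_e\}^{1/4},
\]
where the supremum is over all times with $n_e\ge1$, and $\xi_e=0$ if there are none.

Fix $j\ge0$. By Lemma~\ref{lem:conc}, the largest value of $\zeta_e$ over times with $2^j\le n_e<2^{j+1}$ exceeds $r$ with probability at most $2e^{-r^2/4}$. Its sixteenth moment is thus bounded by a universal constant. Bounding the supremum over $j$ by a sum gives
\begin{equation}\label{eq:moment}
\E\,\xi_e^4\lesssim\sum_{j\ge0}\min\{2^{j+1}/h,\;h/2^j\}\lesssim1 .
\end{equation}

We claim that at the start of every step,
\begin{equation}\label{eq:error}
d_e\le\sqrt v\;h^{-1/4}(h+m_e)^{-1/4}\,\xi_e .
\end{equation}
If $n_e=0$, then $d_e=0$. Otherwise drop the subscript $e$ and put $\rho=((h+m)/n)^{1/4}$. Projecting the interval onto $[0,1]$ does not move it away from $\mu$, so $d\le\sqrt{v/n}\,(\zeta-\rho)_+$. Also $(\zeta-\rho)_+\le\zeta^{p+1}/\rho^p$ for every $p>0$. If $n\ge h$, the choice $p=1$ gives
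\[
d\le\sqrt v\,h^{-1/4}(h+m)^{-1/4}\,\zeta^2(h/n)^{1/4}.
\]
If $n<h$, the choice $p=3$ gives
\[
d\le\sqrt v\,n^{1/4}(h+m)^{-3/4}\zeta^4\le\sqrt v\,h^{-1/4}(h+m)^{-1/4}\,\zeta^4(n/h)^{1/4}.
\]
Both bounds imply \eqref{eq:error}.

\paragraph{Summing the errors.}
The set $x^*$ is fixed and has $N$ pairs. By \eqref{eq:error} and \eqref{eq:moment},
\[
\E\sum_{\text{steps}}d(x^*)\le T\sqrt{v/h}\sum_{e\in x^*}\E\,\xi_e\lesssim N\sqrt{CKT}.
\]
Over the steps in which $e\in x\cup y$, the counter $m_e$ takes the values $0,\dots,\bar m_e-1$ once each. Since $h\ge1$, the errors of $e$ in those steps sum to at most
\[
\frac43\sqrt{vh}\;\xi_e\Big(\frac{h+\bar m_e}{h}\Big)^{3/4}\le\sqrt{vh}\,\Big(\frac{\xi_e^4}{3}+\frac{h+\bar m_e}{h}\Big),
\]
where we used Young's inequality. Summing over $e$ and applying \eqref{eq:budget} and \eqref{eq:moment} yields
\[
\E\sum_{\text{steps}}d(x\cup y)\lesssim NK\sqrt{vh}\lesssim N\sqrt{CKT}.
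\]
This bounds all three terms of \eqref{eq:three}. \qed

\section{Missing analysis from Section~\ref{sec:comparison}}\label{app:comparison}

All of our minimax lower bounds use the next lemma.

\begin{lemma}\label{lem:hidden}
Fix a policy and Gaussian instances $\mu^0,\mu^1,\dots,\mu^s$ with $s\ge2$. Let $\Prob_k$ be the law of the history under $\mu^k$. Define
\[
I=\sum_{(a,G)}\ \frac1{2Cs}\sum_{k=1}^s\Big(\sum_{i\in G}(\mu^k_{ia}-\mu^0_{ia})\Big)^2,
\]
where the outer sum is over all groups $G$ observed in the $T$ rounds, and $a$ is the arm of $G$. If $E_1,\dots,E_s$ are disjoint events of the history, then
\[
\frac1s\sum_{k=1}^s\Prob_k\big(E_k\cap\{I\le1/8\}\big)\le\frac34 .
\]
\end{lemma}

\begin{proof}
Halt the policy as soon as it selects groups that would take the running value of $I$ above $1/8$, before it sees their sums. Let $\Prob'_k$ be the law of the halted history, including the internal randomness of the policy. The event $E_k\cap\{I\le1/8\}$ requires that no halt occurs, so it has the same probability under $\Prob_k$ and $\Prob'_k$.

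Given the past and the selected groups, the sums in a round are independent Gaussians with variance at least $C$. By the chain rule, $\frac1s\sum_k\KL(\Prob'_0\|\Prob'_k)\le1/8$. By the inequalities of Pinsker and Jensen, the average total variation distance between $\Prob'_0$ and $\Prob'_k$ is at most $1/4$. The events are disjoint, so their average probability under $\Prob'_0$ is at most $1/s\le1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Form $U$ disjoint blocks of $K$ users. In each block, call $\lfloor K/2\rfloor$ users \emph{live}, and give them distinct favorite arms uniformly at random. Users outside the blocks are also live and get independent uniform favorites. At least $N/3$ users are live.

Let $\delta=\min\{1/2,\sqrt{CK/(8T)}\}$. A live user has mean $1/2+\delta$ on its favorite, and all other means are $1/2$. In each block, the users who are not live can optimally take the remaining arms. So the instance is $U$-clustered.

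Fix a live user $i$ and condition on all other favorites. The favorite of $i$ is uniform over some $s\ge\max\{2,K/2\}$ arms. Let $\mu^1,\dots,\mu^s$ be the corresponding instances, and let $\mu^0$ give user $i$ mean $1/2$ on every arm. Only groups that contain $i$ contribute to $I$, so $I\le T\delta^2/(2Cs)\le1/8$.

Let $E_k$ be the event that $i$ plays the $k$th candidate in more than $T/2$ rounds. By Lemma~\ref{lem:hidden}, user $i$ incurs regret at least $\delta T/2$ with probability at least $1/4$. Summing over live users, the regret averaged over the prior is at least $N\delta T/24$. This proves the Gaussian case.

For Bernoulli rewards, replace $\delta$ by $\delta'=\delta/4$. It suffices to show that a sum over a group $G\ni i$ has divergence at most $8\delta'^2/C=\delta^2/(2C)$ when the mean of $i$ changes from $1/2$ to $1/2+\delta'$.

Every other reward in $G$ has mean in $[1/2,3/4]$. It can therefore be generated as a fair coin with probability $1/2$, and as some other coin otherwise. Reveal which rewards are fair coins and the values of the rest. This cannot decrease the divergence. If there are $m$ fair coins, the remaining observation $X$ is $\mathrm{Bin}(m+1,1/2)$ under $\mu^0$. Its likelihood ratio is $1+Y$, where $Y=2\delta'(2X/(m+1)-1)$. Since $|Y|\le1/2$ and $\E Y=0$, the divergence is
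\[
-\E\ln(1+Y)\le\E Y^2=\frac{4\delta'^2}{m+1}.
\]
Finally, $m\sim\mathrm{Bin}(|G|-1,1/2)$, so $\E[1/(m+1)]\le2/|G|\le2/C$. \qed

\begin{remark}
The ties in this construction are inessential. The regret of a fixed policy is continuous in the means, so the ties can be broken in favor of an optimal assignment in $\cF_U$ by an arbitrarily small perturbation.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:gap}}

The complement of $\cE$ and the rounds after the last step contribute at most $4N\le4H$. Let $\Delta_i$ be the smallest positive gap of user $i$, and put $\bar\Delta_{ia}=\max\{\Delta_{ia},\Delta_i\}$. Then $\sum_e1/\bar\Delta_e\le2H$.

If $a\ne b$, at least one of these arms is suboptimal for $i$, so $\Delta_{ia}+\Delta_{ib}\ge\max\{\bar\Delta_{ia},\bar\Delta_{ib}\}$. It follows that $\Delta(x)+\Delta(y)\ge\bar\Delta(x\sd y)/2$. On $\cE$, Lemma~\ref{lem:step} gives $\Delta(x)+\Delta(y)\le2w(x\sd y)$. Subtracting the first inequality from twice the second gives
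\[
\Delta(x)+\Delta(y)\le\sum_{e\in x\sd y}\Big(4w_e-\frac{\bar\Delta_e}2\Big)\le4\sum_{e\in x\sd y}f_e,\qquad f_e:=w_e\,\mathbf 1\{w_e>\bar\Delta_e/8\}.
\]
If $f_e>0$, then $n_e<512vL/\bar\Delta_e^2$. Over the steps in which $e$ is sampled, the values $f_e$ therefore sum to at most
\[
1+\sum_{1\le n<512vL/\bar\Delta_e^2}2\sqrt{2vL/n}\le1+\frac{128vL}{\bar\Delta_e}.
\]
A step costs $2\Delta(x)+2\Delta(y)$, so \eqref{eq:count} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:asymptotic}}

In this proof, asymptotic notation refers to $T\to\infty$ with the instance fixed.

\paragraph{Lower bound.}
Fix a suboptimal pair $e=(i,a)$, and let $T_e$ be the number of rounds in which it is played. For a small $\eta>0$, let $\mu'$ be obtained by raising $\mu_e$ by $\Delta_e+\eta$. Only user $i$ changes its optimal arm, so $\mu'$ is $C$-clustered and has unique optimal arms. By the chain rule, the laws of the history satisfy
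\[
\KL(\Prob\|\Prob')\le\frac{(\Delta_e+\eta)^2}{2C}\,\E T_e .
\]
The Bretagnolle--Huber inequality \citep[Theorem 14.2]{lattimore2020} states that $\Prob(E)+\Prob'(E^c)\ge\frac12e^{-\KL(\Prob\|\Prob')}$ for every event $E$. Take $E=\{T_e>T/2\}$. The regrets on the two instances then sum to at least $\frac T4\min\{\Delta_e,\eta\}\,e^{-\KL(\Prob\|\Prob')}$. Consistency forces $\KL(\Prob\|\Prob')\ge(1-o(1))\ln T$. Letting $\eta\to0$ gives $\liminf\E T_e/\ln T\ge2C/\Delta_e^2$. Multiply by $\Delta_e$ and sum over $e$.

\paragraph{A matching policy.}
Let $\Lambda=\ln T$ and $\eta=\Lambda^{-1/8}$. To \emph{fall back} means to run the algorithm of Theorem~\ref{thm:gap} afresh in the remaining rounds.
\begin{enumerate}
\item Run $\lceil\sqrt\Lambda\rceil$ sweeps of $[N]$ on each arm, and project the averages onto $[0,1]$. Let $\hat x$ give each user its empirically best arm, and let $\hat\Delta$ be the empirical gaps. Fall back if $\hat x\notin\cF_{C+1}$ or if $\hat\Delta_e<6\eta$ for some $e\notin\hat x$.

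\item Keep all users on $\hat x$. For each $e=(i,a)\in\hat x$, run $\lceil\Lambda^2\rceil$ probes with the single target $i$ and $C$ other users of $a$ as anchors. Let $\tilde\mu_e$ be the average of these samples.

\item For each $e=(i,a)\notin\hat x$, move only user $i$ to $a$ for $t_e=\lceil2C\Lambda/(\hat\Delta_e-5\eta)^2\rceil$ rounds. Observe it together with $C-1$ fixed users whom $\hat x$ places on $a$. Let $\tilde\mu_e$ be the average sum minus the stage 2 estimates of those users.

\item If $\tilde\mu_{i\hat x(i)}-\tilde\mu_e\ge\hat\Delta_e-4\eta$ for every $e=(i,a)\notin\hat x$, play $\hat x$ until the end. Otherwise fall back.
\end{enumerate}

Consider any $C$-clustered instance with unique optimal arms. Let $E_1$ be the event that all stage 1 errors are at most $\eta$. Let $E_2$ be the event that no stage 2 error exceeds $\eta/C$. By Lemma~\ref{lem:conc},
\[
\Prob(E_1^c)\le2NKe^{-\Lambda^{1/4}/(2v)},\qquad\Prob(E_2^c)\le2Ne^{-\Lambda^{7/4}/(2vC^2)}=O(1/T).
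\]
On $E_2$, the statistic tested in stage 4 is within $\eta$ of $\mu_{i\hat x(i)}-\mu_e+W_e$. Here $W_e$ is $(C/t_e)$-subgaussian given the first two stages.

If $\hat x$ is not optimal, some $e=(i,a)$ has $\mu_e>\mu_{i\hat x(i)}$. On $E_2$, passing its test requires $W_e\ge\hat\Delta_e-5\eta$, which has probability at most $e^{-\Lambda}=1/T$. Committing to a wrong assignment thus costs $O(1)$ in expectation.

Stage 1 costs $O(\sqrt\Lambda)$. Stages 2 and 3 last $O(\Lambda^2)$ rounds, so their expected cost on $E_1^c$ is $o(1)$. On $E_1$ and for large $T$, the assignment $\hat x$ is optimal and $|\hat\Delta_e-\Delta_e|\le2\eta$. Then stage 2 is free, and stage 3 costs $\sum_et_e\Delta_e\le(2CH+o(1))\Lambda$. Falling back costs $O(\Lambda)$ in conditional expectation by Theorem~\ref{thm:gap}. So the policy is consistent.

Finally, suppose the instance is $(C+1)$-clustered. On $E_1\cap E_2$ and for large $T$, the policy falls back only if some $W_e<-\eta$. Since $t_e\ge2C\Lambda$, this has probability at most $NKe^{-\Lambda\eta^2}=o(1)$. Falling back therefore contributes $o(\Lambda)$, and $\Reg_T\le(2CH+o(1))\Lambda$. \qed

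\section{Missing analysis from Section~\ref{sec:small}}\label{app:small}

\subsection{Proof of the upper bound in Theorem~\ref{thm:small}}

As before, we may assume $T\ge K$. The complement of $\cE$ and the rounds after the last step contribute at most $4N$. If $J\ge1$, then $4^J\le4/\varepsilon^2$. By Proposition~\ref{prop:elim}, the elimination phases cost $O(N\sqrt{CKTL}+KC^2L/\varepsilon^2)$ on $\cE$.

On $\cE$, the family passed to \Alg{} contains an optimal assignment. Every alive pair has width at most $2\varepsilon$ from then on, since the standard radius only shrinks. This also holds if $J=0$, because then $\varepsilon\ge1$.

By Lemma~\ref{lem:step}, a step costs at most $4w(x\sd y)$ on $\cE$. At most $\min\{2N,8K(C-U)\}\le8M$ disputed pairs lie on arms that are not heavy. They contribute $O(M\varepsilon T)$ in total.

For the heavy arms, let $\bar n_e$ be the final number of samples of $e$, so that $\sum_e\bar n_e\le NT$. By \eqref{eq:count} and the Cauchy--Schwarz inequality, their expected contribution is at most a constant times
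\[
\E\sum_e\big(1+\sqrt{vL\bar n_e}\big)\le NK+N\sqrt{vKTL}.
\]
Finally, $M\varepsilon T=KC^2L/\varepsilon^2=(KL)^{1/3}(CMT)^{2/3}$. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:small}}

If $MT<KC^2$, then
\[
K^{1/3}(CMT)^{2/3}\le\sqrt{KC^2MT}\le N\sqrt{CKT},
\]
because $CM\le N^2$. In this case Theorem~\ref{thm:lower} suffices. So assume $MT\ge KC^2$. In view of Theorem~\ref{thm:lower}, it remains to prove $\Reg_T^*(U)\gtrsim K^{1/3}(CMT)^{2/3}$.

\paragraph{The construction for $N\ge K$.}
Let $q=\lfloor N/K\rfloor\ge\max\{1,U\}$. Form $g=\lfloor K/2\rfloor\ge K/3$ disjoint gadgets. Each has $2q$ users, one \emph{risky} arm and one \emph{safe} arm. Set
\[
B=\min\{C,2q\},\qquad p=\min\{B-U,\lfloor B/2\rfloor\}.
\]
We have $B\ge\max\{2,U+1\}$, so $p\ge1$. If $B=C$, then $p\ge(C-U)/3$. If $B=2q$, then $p=q\ge N/(2K)$. In both cases $p\ge M/(3K)$.

In each gadget, call $B$ users \emph{insiders}, and split them into $p$ \emph{cells} of size at least $\lfloor B/p\rfloor\ge\max\{2,B/(2p)\}$. Each cell independently has one uniformly random \emph{odd} member. Let
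\[
\delta=\frac14\Big(\frac{C^2}{pT}\Big)^{1/3}\le\frac{3^{1/3}}4<\frac12 .
\]
Every user of a gadget has mean $1/2$ on its safe arm. On its risky arm, odd insiders have mean $1/2-\delta$ and the other insiders have mean $1/2+\delta$. Users outside the gadgets have mean $1/2$ on the unpaired arm if $K$ is odd, and on a fixed safe arm otherwise. All other means are $0$.

A risky arm is optimal for $B-p\ge U$ users. A safe arm is optimal for at least $2q-B+p$ users. This number is either $2q-U$ or $2q-\lceil B/2\rceil$, so it is at least $q\ge U$. An unpaired arm is optimal for at least $q$ users. The instance is therefore $U$-clustered.

\paragraph{Charging regret to cells.}
For a cell $A$, let $X_A$ be the sum of $|A\setminus G|$ over all groups $G$ observed on its risky arm. Let $W_A$ be the number of rounds in which some member of $A$ plays a suboptimal arm. The realized regret $\sum_t\Delta(z_t)$ is at least $\delta\sum_AW_A$.

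Suppose a group on a risky arm contains $r$ of that gadget's insiders. Since $B\le C$, it contains at least $C-r\ge\frac CB(B-r)$ other users, and each has gap at least $1/2$. Also, $B-r$ is the sum of $|A\setminus G|$ over the cells of the gadget. So the realized regret is at least $\frac C{2B}\sum_AX_A$ as well. Averaging the two bounds gives
\begin{equation}\label{eq:charge}
\sum_t\Delta(z_t)\ge\frac12\sum_A\Big(\frac{C}{2B}X_A+\delta W_A\Big).
\end{equation}

Fix a cell $A$ of size $s$, and condition on the odd members of all other cells. Let $\mu^k$ be the instance in which the $k$th member of $A$ is odd. Let $\mu^0$ give every member of $A$ mean $1/2+\delta-2\delta/s$ on the risky arm. A group $G$ on that arm with $|A\cap G|=r$ contributes
\[
\frac{4\delta^2}{2C}\cdot\frac rs\Big(1-\frac rs\Big)\le\frac{2\delta^2}{Cs}\,|A\setminus G|
\]
to $I$, and groups on other arms contribute nothing. Hence $I>1/8$ implies
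\[
\frac{C}{2B}X_A>\frac{C^2s}{32B\delta^2}\ge\frac{C^2}{64p\delta^2}=\delta T .
\]
Let $E_k$ be the event that, in more than $T/2$ rounds, all members of $A$ play their optimal arms for $\mu^k$. These events are disjoint. Under $\mu^k$, the complement of $E_k$ implies $W_A\ge T/2$.

By Lemma~\ref{lem:hidden}, the summand of $A$ in \eqref{eq:charge} is at least $\delta T/2$ with probability at least $1/4$. There are $gp$ cells, so
\[
\Reg_T^*(U)\ge\frac{gp\,\delta T}{16}=\frac g{64}(CpT)^{2/3}\gtrsim K^{1/3}(CMT)^{2/3}.
\]

\paragraph{The case $N<K$.}
Here $U=0$ and $M=N\ge4$. Let $g=\lfloor N/2\rfloor\ge N/3$ and $s=\lfloor(K-1)/g\rfloor$. Then $s\ge2$ and $K/(2N)\le s\le3K/N$. Set $\delta=\frac14(C^2s/T)^{1/3}$, which is again below $1/2$.

Give each of $g$ users its own set of $s$ arms from $[K-1]$. Such a user has mean $1/2+\delta$ on a uniformly random one of its arms and $1/2$ on its other $s-1$ arms. The remaining users have mean $1/2$ on arm $K$. All other means are $0$.

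For one of the $g$ users $i$, let $X_i$ count the groups observed on its arms, and let $W_i$ count its suboptimal rounds. Each of those groups contains at least $C-1\ge C/2$ users with gap at least $1/2$. As before, the realized regret is at least
\[
\frac12\sum_i\Big(\frac C4X_i+\delta W_i\Big).
\]
Condition on the means of the other users. Let $\mu^k$ make the $k$th arm of $i$ optimal, and let $\mu^0$ give $i$ mean $1/2$ on all $s$ of its arms. Then $I\le\delta^2X_i/(2Cs)$, so $I>1/8$ implies $\frac C4X_i>C^2s/(16\delta^2)=4\delta T$.

Let $E_k$ be the event that $i$ plays its $k$th arm in more than $T/2$ rounds. Lemma~\ref{lem:hidden} gives
\[
\Reg_T^*(0)\ge\frac{g\,\delta T}{16}\gtrsim K^{1/3}(CNT)^{2/3},
\]
which completes the proof. \qed

\end{document}
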